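\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leap}{\textsc{Leap}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Escape}{\textsc{Escape}}

\begin{document}

\title{Searching with Corrupted Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent searches an unknown graph for a goal, guided by a learned value
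function that has Bellman residual at most $\eps$ and has been overwritten
at $\eta$ states. On bounded-degree graphs where each move can be undone
in $R$ moves, we show that the optimal number of extra steps is
$\eta^{(1/2+o(1))\log_\beta\eta}$, where
$1/\beta=1-\frac{1-\eps}{R(1+\eps)}$, whenever $\eps>0$ or $R>1$.
The cost of corruption is therefore independent of the size of the graph,
but any fixed positive residual makes it superpolynomial, even on
undirected graphs.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Large state spaces are often searched with a learned estimate of the
distance to the goal, trained to satisfy the Bellman equation
approximately \citep{agostinelli}. If the residual is small everywhere,
then acting greedily is nearly optimal \citep{williams}. A few badly wrong
values, however, can stop a greedy agent or send it the wrong way.

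\citet{banerjee} measured this damage by the number $\eta$ of states with
a wrong prediction. On undirected trees of degree $\Delta$, with all other
predictions exact, their agent needs $O(\OPT+\Delta\eta)$ steps, where
$\OPT$ is the distance from start to goal. They left the extension to
general graphs open. \citet{depavia} allowed directed graphs, and
predictions that are inexact everywhere. Their general guarantee depends on
the magnitude of the errors and, as soon as one distance is overestimated,
on the number of states.

We ask what $\eta$ wrong values cost when the graph is general and the
remaining values are only approximately right. In our model, a function
$\varphi$ vanishes at the goal and satisfies
\begin{equation}\label{eq:residual}
    \Bigl|\varphi(s)-1-\min_{s\to t}\varphi(t)\Bigr|\le\eps
\end{equation}
at every other state $s$. An adversary replaces $\eta$ of its values by
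arbitrary numbers. Moves may be one-way, provided that each can be undone
in at most $R$ moves; undirected graphs have $R=1$. Without corruption,
the greedy agent needs at most $\frac{1+\eps}{1-\eps}\OPT$ steps, and we
call any further steps \emph{overhead}. The answer depends on $\eps$ and
$R$ only through
\begin{equation}\label{eq:rho}
    \rho=R\,\frac{1+\eps}{1-\eps},
    \qquad
    \beta=\frac{\rho}{\rho-1}.
\end{equation}
For bounded degree and fixed $\rho>1$, the two results read as follows.

\paragraph*{Recovery (Theorem~\ref{theo:recover}).}
A deterministic agent reaches the goal with overhead at most
$\eta^{(1/2+o(1))\log_\beta\eta}$. The agent knows neither the graph nor
$\eta$, cannot reset, and is not told how to undo its moves. The reason is
that a false trail can imitate the true path only by using corrupted
states. A trail that branches off at depth $i$ must keep doing so until
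about depth $\beta i$. The agent therefore has only about $\log_\beta\eta$
choices to make along the true path.

\paragraph*{Hiding (Theorem~\ref{theo:hide}).}
Every agent can be forced to have expected overhead at least
$\eta^{(1/2-o(1))\log_\beta\eta}$. This holds with three moves per state,
for randomized agents, and even when the graph and all predictions are
known in advance.

\medskip
The bounds are uniform as $\rho$ approaches $1$, which locates the boundary
of polynomial overhead. On undirected graphs, polynomial overhead is
achievable exactly when $\eps\le\eta^{-\Omega(1)}$
(Corollary~\ref{corol:rate}). This includes the case $\eps=0$ in which
\citet{banerjee} posed their question, although we do not optimize the
degree of the polynomial there. For $R\ge2$, polynomial overhead is
impossible even with $\eps=0$. So one feature of the result for trees, its
independence of the number of states, extends to all the graphs and
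predictions considered here. Its polynomial dependence on $\eta$ does not.

\paragraph*{Outline}
Section~\ref{sec:alg} gives the model and the agent.
Section~\ref{sec:recover} proves the upper bound, and
Section~\ref{sec:hide} the lower bound. Open questions are collected in
Section~\ref{sec:conclusion}. The appendix contains two counting arguments.

\section{Escape algorithm}
\label{sec:alg}

\subsection{Basic definitions}

A \emph{task} is a finite directed graph with a start state $s_0$ and a
goal state $g$. We write $s\to t$ when $t$ is a successor of $s$. Each
state has at most $\Delta$ successors. The task is \emph{$R$-reversible},
for an integer $R\ge1$, if for each $s\to t$ there is a path from $t$ to
$s$ of at most $R$ steps. We assume that $g$ is reachable from every state,
and write $\OPT$ for its distance from $s_0$.

\begin{definition}[Instance]
Let $0\le\eps<1$. An \emph{instance} consists of an $R$-reversible task and
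two real functions $\varphi$ and $f$ on its states. The \emph{value
function} $\varphi$ has $\varphi(g)=0$ and satisfies \eqref{eq:residual}
at each $s\ne g$. The \emph{prediction} $f$ is arbitrary. A state $s$ is
\emph{corrupted} if $f(s)\ne\varphi(s)$.
\end{definition}

Throughout, at most $\eta$ states are corrupted. The agent knows $\eps$
and $R$. When it visits a state, it sees the names and predictions of that
state and its successors, and it learns whether that state is the goal. It
then moves to a successor of its choice. The \emph{cost} is the number of
steps until $g$ is visited.

Let $\gamma=(1+\eps)/(1-\eps)$, so that $\rho=R\gamma$. Our bounds are
stated with the function
\[
    Q(x)=\exp\Bigl(\frac{\ln^2x}{2\ln\beta}\Bigr)
        =x^{\frac12\log_\beta x}.
\]
When $\rho=1$ we read $\beta=\infty$, $1/\beta=0$ and $Q(x)=1$. From
$1/\beta=1-1/\rho$ we get
\begin{equation}\label{eq:identities}
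    \frac{\rho+1}{\beta}=\rho-\frac1\rho,
    \qquad
    \ln\beta\ge\frac1\rho.
\end{equation}
Constants hidden by $O(\cdot)$ depend only on $\Delta$ and on an upper
bound for $\rho$. In particular, they stay bounded as $\rho\to1$. By
\eqref{eq:identities}, multiplying $x\ge2$ by such a constant changes
$Q(x)$ by a factor $x^{O(1)}$.

It is convenient to rescale. Let $\psi=\varphi/(1-\eps)$ and
$h=f/(1-\eps)$. The agent observes $h$, whereas $\psi$ appears only in the
analysis.

\begin{lemma}\label{lem:slopes}
Every instance satisfies the following.
\begin{enumerate}
\item Each $s\ne g$ has a successor $t$ with $\psi(t)\le\psi(s)-1$.
\item If $s\to t$ then $|\psi(s)-\psi(t)|\le\rho$.
\item $\psi(s_0)\le\gamma\,\OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item is one side of \eqref{eq:residual}. It implies that $\psi$
is smallest at $g$. Next, $s\to t$ implies $\psi(s)-\psi(t)\le\gamma$. For
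$s\ne g$ this is the other side of \eqref{eq:residual}, and for $s=g$ the
difference is at most zero. Summing along a return path from $t$ to $s$
gives $\psi(t)-\psi(s)\le R\gamma$, and hence the second item. Summing
along a shortest path from $s_0$ to $g$ gives the third.
\end{proof}

\subsection{Descents and pits}

A state $s$ is a \emph{pit} if it has no successor $t$ with
$h(t)\le h(s)-1$. The \emph{descent} from a state repeatedly moves to a
successor with smallest $h$, with fixed tie-breaking, until it arrives at a
pit or at $g$. A descent never repeats a state.

The \emph{waste} of a step $s\to t$ is $1+\psi(t)-\psi(s)$, which is at
most $1+\rho$. As in the progress accounting of \citet{depavia}, the sum
telescopes along any walk from $s_0$ to $g$:
\begin{equation}\label{eq:waste}
    \text{cost}=\psi(s_0)+\text{total waste}.
\end{equation}

\begin{lemma}\label{lem:descent}
There are $O(\eta)$ pits other than $g$. A descent raises $\psi$ by at most
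$2\rho\eta$, and its total waste is at most $2(1+\rho)\eta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slopes}, a pit other than $g$ is corrupted or has a
corrupted successor. Each predecessor of a state can be reached from that
state within $R$ steps, so a state has at most $(\Delta+1)^R$ predecessors.
Since $R\le\rho$, this bounds the number of pits.

At most $2\eta$ steps of a descent begin or end at a corrupted state. Each
of its other steps lowers $\psi$ by at least $1$, and so has waste at most
zero.
\end{proof}

\subsection{Desired properties}
\label{sub:desired}

At a pit, the agent needs to find a state with much smaller $\psi$. It will
inspect quasi-polynomially many states, and it cannot afford to search
again from each of them. It therefore keeps a polynomial number of
\emph{seeds}, and searches only from those. The seeds are the pits it has
seen, together with a few states for each integer part of $h$.

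Suppose that the best seed has $\psi\approx\ell$, and that the search from
it finds no better seed. Call a path from this seed \emph{true} if it
lowers $\psi$ by at least $1$ per step. Up to additive constants, we want
to exploit two facts.
\begin{itemize}
\item At depth $d$ of a true path, $\psi\le\ell-d$. The descent from there
needs $d/\rho$ steps to climb back to $\psi=\ell$. Before that, it can
neither stop nor reach $h<\ell$, since either event would yield a better
seed. So the true path has $h\ge\ell+d/\rho$, and the search can discard
every state that fails this test.

\item A trail that leaves the true path at depth $i$ has
$\psi\le\ell-i+\rho(d-i)$ at depth $d$. By \eqref{eq:identities}, this is
less than $\ell+d/\rho$ when $d<\beta i$. Until then, every state of the
trail that passes the test is corrupted.
\end{itemize}
After guessing the true state at depth $i$, the search can thus advance to
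about depth $\beta i$ while keeping at most $\eta$ states. It makes its
next guess in a thin layer near that depth.

\subsection{Concrete algorithm}

We first describe a search from a pit $p$ that may return freely to states
it has seen before. To \emph{expand} a state is to visit it and read its
successors. The search begins by expanding $p$, and afterwards it expands
only successors of expanded states. The \emph{route} of a state is a
shortest path to it from $p$ in which all earlier states have been
expanded. Everything stops when $g$ is expanded.

The search uses an integer $B$, which is a guess for $\eta$. We set
\[
    B\ge B_0=\lceil e^{4\rho}\rceil,
    \qquad
    \delta=\frac1{\ln B},
    \qquad
    i_0=\lceil6\rho\rceil+1.
\]
Then $\delta\le1/(4\rho)$ and $i_0\le B$.

To \emph{sweep} a state is to expand it, together with the states reached
in the first $B$ steps of its descent. The \emph{bucket} of a state $s$ is
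$\lfloor h(s)\rfloor$. An expanded state becomes a \emph{seed} if it is a
pit, or if it is one of the first $B+1$ distinct states of its bucket to be
expanded. Seeds are never removed.

Algorithm~\ref{alg:probe} searches from one seed $y$, given a guess $\ell$
for $\lfloor\psi(y)\rfloor$. The layers $L_d$ are local to each call of
\Leap. Property~\ref{prop:depth} in the appendix shows that $T>i$ and that
every candidate for $i'$ exceeds $i$, so the procedure is well defined.
Algorithm~\ref{alg:escape} tries all seeds and all reasonable guesses, for
$O(B)$ rounds.

\begin{algorithm}[ht]
\caption{Probing from a seed.}
\label{alg:probe}
\begin{algorithmic}[1]
\Procedure{Probe}{$y,\ell$}
    \State Sweep, breadth-first, every state within $i_0$ steps of $y$
    \State Call $\Leap(v,i_0)$ for each state $v$ within $i_0$ steps of $y$
\EndProcedure
\Statex
\Procedure{Leap}{$v,i$}
    \State $T$ := the largest integer with $T\le B+1$ and $T/\beta+2\le i$
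    \State $L_i$ := $\{v\}$
    \For{$d=i+1,\ldots,T$}
        \State Sweep all successors of the states in $L_{d-1}$
        \State $L_d$ := those successors $w\notin L_i\cup\dots\cup L_{d-1}$
               with $h(w)\ge\ell+d/\rho-2$
        \State \textbf{if} $|L_i|+\dots+|L_d|>B$ \textbf{then return}
               \label{line:abort}
    \EndFor
    \If{$T\le B$}
        \State $i'$ := an integer with $(1-\delta)T<i'\le T$ that
               minimizes $|L_{i'}|$
        \State Call $\Leap(w,i')$ for each $w\in L_{i'}$
    \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Escaping from a pit.}
\label{alg:escape}
\begin{algorithmic}[1]
\Procedure{Escape}{$p,B$}
    \State Expand a set $Z$ of $B+1$ states, breadth-first from $p$
    \State $\Lambda$ := the integers $\ell$ with $|\ell-h(z)|\le3\rho B+1$
           for some $z\in Z$
    \For{$\lceil2\rho B\rceil+1$ rounds}
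        \State $Y$ := the current set of seeds
        \State Call $\Probe(y,\ell)$ for each $y\in Y$ and each
               $\ell\in\Lambda$
    \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The real agent cannot return freely to $p$, but it can always descend to
some pit. It therefore keeps a separate \emph{copy} of $\Escape(p,B)$ for
each pit $p$ that it reaches, and suspends each copy between expansions. A
\emph{trip} from $p$ follows the route of the next state that this copy
wants to expand, passes the observation to the copy, and then follows the
descent from that state. A trip ends at a pit or at $g$. Since the task is
deterministic, a recorded trip can be replayed. Algorithm~\ref{alg:agent}
is the complete agent.

\begin{algorithm}[ht]
\caption{The agent. It halts on visiting $g$.}
\label{alg:agent}
\begin{algorithmic}[1]
\State Follow the descent from $s_0$, and set $B$ := $B_0$
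\Loop
    \If{the copy at the current pit is unfinished}
        \State Perform its next trip, and record the trip
    \ElsIf{recorded trips lead to a pit with an unfinished copy}
        \State Replay such a sequence, using as few trips as possible
    \Else
        \State Double $B$, and discard all copies and records
    \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{remark}[Earlier ideas]
Charging exploration to the errors implied by a hypothesis about the goal
is the method of \citet{banerjee}. Running one copy of a learner for each
outcome of a homing procedure is due to \citet{rivest}; here the descent
serves as the homing procedure. Returning along known edges to unfinished
work is standard in the exploration of directed graphs \citep{deng}.
Cutting a breadth-first search at a thin layer is a form of region growing
\citep{awerbuch}. \qed
\end{remark}

\section{Recovery on reversible tasks}
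\label{sec:recover}

\subsection{Recovery result}

The usual search algorithms have no guarantee in terms of $\OPT$ and $\eta$
alone.

\begin{example}[One corrupted state]
Take an undirected path with $n$ states, with the goal at one end and the
start two steps away. Let the prediction be the exact distance, except for
a very large value at the state between start and goal. Greedy best-first
search and A$^*$ both expand all states behind the start before they expand
that state. \qed
\end{example}

\begin{theorem}[Recovery]\label{theo:recover}
Let $\eta\ge3$. On each instance with at most $\eta$ corrupted states,
Algorithm~\ref{alg:agent} reaches the goal at cost at most
\[
    \gamma\,\OPT+\eta^{O(1)}\,Q(\eta\ln\eta).
\]
If no state is corrupted, the cost is at most $\gamma\,\OPT$.
\end{theorem}
\noindent We prove this in Section~\ref{sub:proof-recover}.

\begin{remark}[What is counted]
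The parameter $\eta$ counts changed values. It would not suffice to count
the states at which $f$ violates \eqref{eq:residual}. If $f$ is the exact
distance to some arbitrary state, then there is at most one such violation,
yet $f$ says nothing about where the goal is. \qed
\end{remark}

\subsection{Proof of Theorem~\ref{theo:recover}}
\label{sub:proof-recover}

\subsubsection{Approach}

If no state is corrupted, then the first descent reaches $g$ with waste at
most zero, and the claim follows from \eqref{eq:waste} and
Lemma~\ref{lem:slopes}. In general we use two properties of \Escape.

\begin{property}\label{prop:size}
For each $B\ge B_0$, the procedure $\Escape(p,B)$ terminates after at most
$(B+\eta)^{O(1)}Q(B\ln B)$ expansions, and all its routes have $O(B^2)$
steps. \textit{(See Appendix~\ref{app:size}.)} \qed
\end{property}

\begin{property}\label{prop:success}
If $B\ge\eta$, then $\Escape(p,B)$ expands $g$ or a state $v$ with
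$\psi(v)<\psi(p)-2\rho B$.
\textit{(See Section~\ref{sub:lower-seeds}.)} \qed
\end{property}

We first show that $B$ is never doubled once $B\ge\eta$. Consider the pits
that can be reached from the current pit by zero or more recorded trips,
and let $p$ be one with smallest $\psi$. Suppose that the copy at $p$ is
finished. By Property~\ref{prop:success}, one of its trips started its
descent at a state $v$ with $\psi(v)<\psi(p)-2\rho B$. By
Lemma~\ref{lem:descent}, that trip ended at a pit $p'$ with
$\psi(p')<\psi(p)$, contrary to the choice of $p$. So the copy at $p$ is
unfinished, and the agent does not double $B$.

Next we count the trips made with one value of $B$. There are $O(\eta)$
copies, and each asks for at most $(B+\eta)^{O(1)}Q(B\ln B)$ trips. A
replayed sequence repeats no pit, so it contains $O(\eta)$ trips, and it is
followed by a new trip. The number of trips is therefore finite, and the
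agent reaches $g$ with $B\le\max(B_0,2\eta)$.

Each trip has waste $O(B^2+\eta)$, and the first descent has waste
$O(\eta)$. Summing over the $O(\ln\eta)$ values of $B$ bounds the total
waste by $\eta^{O(1)}Q(\eta\ln\eta)$. The theorem follows from
\eqref{eq:waste} and $\psi(s_0)\le\gamma\,\OPT$.

\subsubsection{Lower the seeds}
\label{sub:lower-seeds}

We prove Property~\ref{prop:success}. Let $B\ge\eta$. Suppose that $g$ is
not expanded, and that all expanded states have
$\psi\ge\psi(p)-2\rho B$. Define the \emph{level} as the smallest
$\lfloor\psi(y)\rfloor$ over the current seeds $y$. Since $p$ is a seed,
the level $\ell$ always satisfies
\begin{equation}\label{eq:window}
    \psi(p)-2\rho B-1<\ell\le\psi(p).
\end{equation}
The set $Z$ contains an uncorrupted state $z$. It lies within $B$ steps of
$p$, so $|h(z)-\psi(p)|\le\rho B$. Hence the level always belongs to
$\Lambda$. By Property~\ref{prop:round} (below), each round lowers the
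level by at least $1$. After $\lceil2\rho B\rceil+1$ rounds this
contradicts \eqref{eq:window}.

\begin{property}\label{prop:round}
Let $B\ge\eta$. A round that starts at a level $\ell\in\Lambda$ expands $g$
or creates a seed with $\psi<\ell$.
\end{property}

The rest of this section proves Property~\ref{prop:round} by contradiction.
We assume that, at the end of the round,
\begin{equation}\label{eq:assume}
    g\text{ has not been expanded, and every seed has }\psi\ge\ell.
\end{equation}

\subsubsection{The true path has high predictions}

\begin{property}\label{prop:low}
Let $v$ be expanded by the end of the round, with $\psi(v)<\ell$. Then $v$
is not a pit, and $h(v)\ge\ell$. In particular, $v$ is corrupted.
\end{property}
\begin{proof}
By \eqref{eq:assume}, $v$ is not a seed. So it is not a pit, and its bucket
contains at least $B+1$ seeds. One of these, say $z$, is uncorrupted, and
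$h(z)=\psi(z)\ge\ell$. As $\ell$ is an integer, we get
$h(v)\ge\lfloor h(v)\rfloor=\lfloor h(z)\rfloor\ge\ell$.
\end{proof}

Let $y$ be a seed at the start of the round with
$\lfloor\psi(y)\rfloor=\ell$. The round calls $\Probe(y,\ell)$, and from
now on we consider only this call. By Lemma~\ref{lem:slopes} there is a
path $y=u_0\to u_1\to\cdots$ that ends at $g$ and lowers $\psi$ by at least
$1$ per step. Its states are distinct, and
\begin{equation}\label{eq:true-path}
    \psi(u_j)<\ell+1-j.
\end{equation}
Let $J\ge1$ be the smallest positive index such that the probe does not
sweep $u_J$. This index exists because $g$ is not expanded. By
\eqref{eq:true-path} and Property~\ref{prop:low}, the states
$u_1,\ldots,u_{J-1}$ are corrupted. Hence $J\le B+1$.

\begin{property}\label{prop:height}
For $1\le j<J$ we have $h(u_j)\ge\ell+j/\rho-2$.
\end{property}
\begin{proof}
Let $v_0=u_j,v_1,\ldots$ be the descent from $u_j$, and let
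$q=\lfloor(j-1)/\rho\rfloor\le B$. If $t\le q$ and $v_t$ exists, then $v_t$
was expanded in the sweep of $u_j$, and
\[
    \psi(v_t)<\ell+1-j+\rho t\le\ell.
\]
So $v_t$ is not a pit, by Property~\ref{prop:low}, and it is not $g$. By
induction $v_q$ exists, and Property~\ref{prop:low} gives
$h(v_q)\ge\ell$. Each step of a descent lowers $h$ by at least $1$.
Therefore $h(u_j)\ge\ell+q\ge\ell+j/\rho-2$.
\end{proof}

\subsubsection{The leaps follow the true path}

The probe sweeps all states within $i_0$ steps of $y$. So $J>i_0$, and
$\Leap(u_{i_0},i_0)$ is called. Starting from this call,
Property~\ref{prop:leap} (below) gives an infinite increasing sequence of
integers less than $J$. This contradiction completes the proof of
Property~\ref{prop:round}.

\begin{property}\label{prop:leap}
If $\Leap(u_j,i)$ is called with $i\le j<J$, then it calls
$\Leap(u_{j'},i')$ for some $i',j'$ with $i<i'\le j'<J$.
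\end{property}
\begin{proof}
We first show that the call does not return on line~\ref{line:abort}. Let
$w\in L_d$ with $i<d\le T$. Then $w$ is reached from $u_j$ in $d-i$ steps,
and $i\ge d/\beta+2$. By \eqref{eq:true-path}, $j\ge i$, and
\eqref{eq:identities},
\begin{align*}
    \psi(w)
    &<\ell+1-i+\rho(d-i)\\
    &\le\ell+1+\rho d-(\rho+1)(d/\beta+2)\\
    &=\ell+d/\rho-2\rho-1.
\end{align*}
This is less than $\ell+d/\rho-2\le h(w)$, so $w$ is corrupted. The state
$u_j$ is corrupted too. The layers are disjoint, so together they contain
at most $\eta\le B$ states, and all layers up to $L_T$ are built.

If $T\le B$, let $i'$ be the depth chosen by the call. Otherwise let
$i'=T=B+1$. In both cases $i<i'\le T$. Suppose that
\[
    u_n\in L_d,\qquad d<i',\qquad d\le n<J,
\]
as is the case for $(n,d)=(j,i)$. Then $u_{n+1}$ is swept, so $n+1<J$.
Property~\ref{prop:height} gives $h(u_{n+1})\ge\ell+(d+1)/\rho-2$. Thus
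$u_{n+1}$ lies in $L_{d+1}$ or in an earlier layer, and the depth of its
layer is at most $\min(i',n+1)$. If that depth is less than $i'$, we repeat
the argument with $n+1$.

Since $n$ stays below $J$, this ends at an index $j'<J$ with
$u_{j'}\in L_{i'}$ and $i'\le j'$. In particular $i'\le B$, which excludes
the case $T=B+1$. So $\Leap(u_{j'},i')$ is called.
\end{proof}

\section{Hiding the goal}
\label{sec:hide}

\subsection{Hiding result}

Without a bound on $R$, corruption can hide the goal among exponentially
many states.

\begin{example}[Long return paths]
Take a complete binary tree of depth $\eta$, directed away from its root
$s_0$, and add an edge from each leaf to $s_0$. Let $f(s)$ be $\eta$ plus
the distance from $s$ to $s_0$. Whichever leaf is the goal, $f$ is the
exact distance to it, except at the $\eta$ states after $s_0$ on the path
to that leaf. The prediction does not distinguish between the $2^\eta$
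leaves. Here $R=\eta$. \qed
\end{example}

For bounded $R$, the loss in Theorem~\ref{theo:recover} is unavoidable.

\begin{theorem}[Hiding]\label{theo:hide}
Let $R$ and $\eps$ satisfy $\rho>1$, and let $\eta$ be at least a
sufficiently large constant. There is a family of instances that share the
graph, the start state and the prediction, with $\Delta=3$, at most $\eta$
corrupted states, and $\OPT\le\eta$, such that each randomized agent has
expected cost at least
\[
    \eta^{-O(1)}\,Q(\eta/\ln^3\eta)
\]
on some instance of the family.
\end{theorem}
\noindent We prove this in Section~\ref{sub:proof-hide}.

For given $\Delta$, $R$ and $\eps$, let $W(\eta)$ be the minimax overhead.
It is the infimum over randomized agents of the supremum, over instances
with at most $\eta$ corrupted states, of the expected cost minus
$\gamma\,\OPT$.

\begin{corollary}[Optimal overhead]\label{corol:rate}
Fix $\Delta\ge3$.
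\begin{enumerate}
\item For fixed $R$ and $\eps$ with $R>1$ or $\eps>0$, we have
$W(\eta)=\eta^{(1/2+o(1))\log_\beta\eta}$.
\item Let $R=1$, and let $\eps\le1/2$ depend on $\eta$. Then $W(\eta)$ is
bounded by a polynomial in $\eta$ if and only if there is a $c>0$ with
$\eps\le\eta^{-c}$ for all large $\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both $\ln(\eta\ln\eta)$ and $\ln(\eta/\ln^3\eta)$ are $(1+o(1))\ln\eta$,
and $\gamma\,\OPT=O(\eta)$ in Theorem~\ref{theo:hide}. This gives the first
item. In the second item $\rho\le3$, so the constants in both theorems are
uniform. Hence $W$ is polynomially bounded exactly when
$\ln^2\eta/\ln\beta=O(\ln\eta)$. Here $\beta=(1+\eps)/(2\eps)$, so this is
the stated condition.
\end{proof}

For example, $W(\eta)=\eta^{(1/2+o(1))\log_2\eta}$ for undirected tasks with
residual $\eps=1/3$. The same rate holds for $\eps=0$ when a move may take
two moves to undo.

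\begin{remark}[Other search models]
The proof of Theorem~\ref{theo:hide} counts only the distinct states that
are tested for being the goal. Corollary~\ref{corol:rate} therefore also
holds in the planning model of \citet{banerjee}, where the graph and the
prediction are known in advance. It holds as well for the number of
expansions made by a search algorithm that may jump freely to any state it
has seen. \qed
\end{remark}

\subsection{Proof of Theorem~\ref{theo:hide}}
\label{sub:proof-hide}

\subsubsection{Proof intuition}

We hide the goal at a leaf of a tree, and predict that the best way to the
goal always leads through the root. In a plain tree, this prediction is
wrong on whole subtrees. We therefore add paths, called drains, that lead
from the tree back to the root.

The value function charges $1$ for following an edge and $\rho$ for going
against it. A drain from depth $j$ can then have length about $j/\rho$
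without offering a cheaper way from the root into the tree. On a wrong
branch that forks at depth $i$, draining becomes cheaper than backtracking
at about depth $\beta i$. Beyond that point the prediction is right, and
the wrong branch can fork again without any further corruption.

\subsubsection{The task}

Let
\[
    D=\lceil3\rho\ln^2\eta\rceil,
    \qquad
    M=\frac{\eta}{72\rho^3D\ln\eta},
    \qquad
    k=\lfloor\log_\beta M\rfloor.
\]
We take $\eta$ large enough that $M\ge2$. Since $M$ is within a constant
factor of $\eta/\ln^3\eta$, it suffices to force expected cost
$Q(M)/(2M)$. If $k=0$ then $Q(M)\le M$, and any instance with $\OPT=1$ and
$f=\varphi$ will do. So assume $k\ge1$. Put $j_0=0$ and, for $1\le i\le k$,
\[
    j_i=\lceil\beta(j_{i-1}+3D)\rceil,
    \qquad
    b_i=\lceil M/\beta^i\rceil.
\]
Write $m=j_k$ and $N=b_1\cdots b_k$. We use the following estimates.

\begin{property}\label{prop:numbers}
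We have
\begin{enumerate}
\item $b_i\le2^{D-1}$ for each $i$, and $kN\le2^D$;
\item $9\rho\sum_{i=1}^kb_ij_i\le\eta$;
\item $N\ge Q(M)/M$.
\end{enumerate}
\textit{(See Appendix~\ref{app:numbers}.)} \qed
\end{property}

The \emph{skeleton} is a directed graph with three parts.
\begin{itemize}
\item The \emph{tree} has root $s_0$ and is directed away from it. Its
states at depth $j_i$ are the \emph{junctions} of rank $i$. For
$1\le i\le k$, each junction of rank $i-1$ is the root of a \emph{fan},
whose leaves are $b_i$ junctions of rank $i$. A fan starts with a single
edge, splits by binary forks into $b_i$ branches within $D$ steps of its
root, and continues along disjoint paths to depth $j_i$.

\item The \emph{funnel} is a binary tree of depth $D$, directed towards its
root $s_0$. It has one leaf, at depth $D$, for each junction of positive
rank.

\item From each junction of rank $i\ge1$, a path of
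$\lceil j_i/\rho\rceil+D$ edges, called its \emph{drain}, leads to its own
leaf of the funnel.
\end{itemize}
The parts are otherwise disjoint. The fans and the funnel exist by the
first item of Property~\ref{prop:numbers}. Each state of the skeleton is
incident with at most three edges.

To obtain the task, we add for each skeleton edge $s\to t$ a \emph{return
path} of $R$ edges from $t$ to $s$, with new inner states. Every edge then
lies on a directed cycle of length $R+1$, so the task is $R$-reversible.
Each state has at most three successors. For $R=1$ the task is the
undirected version of the skeleton.

\subsubsection{Values and prediction}

Give weight $1$ to each skeleton edge, and weight $\gamma$ to each edge of
a return path. Going against a skeleton edge thus has weight
$R\gamma=\rho$. Let $\dist$ denote weighted distance. The weights only
serve to define the values; each step of the agent still costs $1$.

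The goal $g$ is any of the $N$ junctions of rank $k$. We set
\[
    \varphi(s)=(1-\eps)\,\dist(s,g),
    \qquad
    f(s)=(1-\eps)\bigl(\dist(s,s_0)+m\bigr).
\]
The prediction does not depend on $g$. For $s\ne g$ we have
$\varphi(s)=\min_{s\to t}(c_{st}+\varphi(t))$, where each $c_{st}$ is
$1-\eps$ or $1+\eps$. So $\varphi$ satisfies \eqref{eq:residual}. Also
$\OPT\le m\le\eta$, by the second item of Property~\ref{prop:numbers}.

\subsubsection{Few corrupted states}

Let $s_0=x_0,x_1,\ldots,x_k=g$ be the junctions on the tree path to $g$. A
\emph{sibling} of $x_i$ is any other leaf of the fan of $x_{i-1}$. Let $X$
consist of
\begin{itemize}
\item the states in the fans of $x_0,\ldots,x_{k-1}$, except $s_0$ and the
siblings; and
\item the inner states of the drains of $x_1,\ldots,x_k$.
\end{itemize}
Since $D\le j_i$, we have
\[
    |X|\le\sum_{i=1}^k\bigl(b_ij_i+\lceil j_i/\rho\rceil+D\bigr)
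       \le3\sum_{i=1}^kb_ij_i.
\]
By Property~\ref{prop:outside} (below), all corrupted skeleton states lie
in $X$. From an inner state of a return path, the only way forward is to
the end of that path. Such a state is therefore corrupted only if that end
is corrupted. At most three return paths end at any skeleton state. So at
most $3R|X|\le9\rho\sum_ib_ij_i\le\eta$ states are corrupted.

\begin{property}\label{prop:outside}
Each skeleton state $s\notin X$ satisfies $\dist(s,g)=\dist(s,s_0)+m$.
\end{property}
\begin{proof}
The tree path from $s_0$ to $g$ has weight $m$, which gives
$\dist(s,g)\le\dist(s,s_0)+m$.

For the other direction, take a path of least weight from $s$ to $g$. View
it as a simple path in the skeleton that crosses edges forwards with weight
$1$ or backwards with weight $\rho$. Let $z$ be its last state outside $X$,
and let $w$ be the weight of the part from $z$ to $g$. It suffices to show
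that $w\ge\dist(z,s_0)+m$, since then
\[
    \dist(s,g)=\dist(s,z)+w\ge\dist(s,s_0)+m.
\]
Ignoring directions, $X$ induces a tree that contains $g$. Its outside
neighbours are $s_0$, the funnel leaves of $x_1,\ldots,x_k$, and the
siblings. Each of them has exactly one neighbour in $X$. So $z$ determines
the rest of the path, and there are three cases.
\begin{itemize}
\item If $z=s_0$, then $w=m$.

\item If $z$ is the funnel leaf of $x_i$, then the path goes backwards
through the drain and forwards from $x_i$ to $g$. As $\dist(z,s_0)\le D$,
\[
    w=\rho\bigl(\lceil j_i/\rho\rceil+D\bigr)+m-j_i
     \ge D+m\ge\dist(z,s_0)+m.
\]

\item If $z$ is a sibling of $x_i$, then the path goes backwards to a fork
at some depth $t$, and forwards from there to $g$. We have
$t\le j_{i-1}+D\le j_i/\beta-2D$. By \eqref{eq:identities},
\begin{align*}
    w&=\rho(j_i-t)+m-t\\
     &\ge m+\rho j_i-(\rho+1)(j_i/\beta-2D)\\
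     &\ge m+j_i/\rho+4D.
\end{align*}
The drain of $z$ and the funnel give
$\dist(z,s_0)\le\lceil j_i/\rho\rceil+2D\le j_i/\rho+4D$.
\end{itemize}
In each case $w\ge\dist(z,s_0)+m$.
\end{proof}

\subsubsection{Many possible goals}

Choose $g$ uniformly among the $N$ junctions of rank $k$, and fix the
random choices of the agent. Until it visits $g$, the agent observes the
same things for every choice of $g$. It therefore visits these junctions in
a fixed order, and needs on average at least $(N+1)/2$ steps. Averaging
over its random choices, some goal gives expected cost at least
$N/2\ge Q(M)/(2M)$, by the third item of Property~\ref{prop:numbers}. This
proves the theorem.

\section{Conclusion and further work}
\label{sec:conclusion}

We have determined the cost of $\eta$ corrupted values, including the
leading constant in the exponent. A positive Bellman residual and one-way
moves affect this cost in the same way, through the single number $\rho$.
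Several questions remain.

\paragraph*{Lower-order terms}
For fixed $\rho>1$, our two bounds differ by a factor
$\eta^{O(\ln\ln\eta)}$. The agent allows each leap its own budget of $B$
corrupted states, whereas the lower bound shares one budget between all
ranks. A joint budget might narrow the gap.

\paragraph*{Growing return time}
Our constants depend on an upper bound for $\rho$. We have not determined
how the overhead passes from quasi-polynomial to exponential as $R$ grows
from a constant to $\eta$.

\paragraph*{Stochastic tasks}
The agent relies on being able to replay a route. With random transitions,
a long route may be unlikely to occur twice. It is open which notion of
reversibility gives a similar bound for stochastic shortest path problems.

\begin{thebibliography}{9}

\bibitem[Agostinelli et~al.(2019)]{agostinelli}
Agostinelli, F., McAleer, S., Shmakov, A., and Baldi, P. (2019).
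Solving the Rubik's cube with deep reinforcement learning and search.
\emph{Nature Machine Intelligence}, 1:356--363.

\bibitem[Awerbuch(1985)]{awerbuch}
Awerbuch, B. (1985).
Complexity of network synchronization.
\emph{Journal of the ACM}, 32(4):804--823.

\bibitem[Banerjee et~al.(2023)]{banerjee}
Banerjee, S., Cohen-Addad, V., Gupta, A., and Li, Z. (2023).
Graph searching with predictions.
In \emph{Innovations in Theoretical Computer Science}. arXiv:2212.14220.

\bibitem[Deng and Papadimitriou(1999)]{deng}
Deng, X. and Papadimitriou, C.~H. (1999).
Exploring an unknown graph.
\emph{Journal of Graph Theory}, 32(3):265--297.

\bibitem[DePavia et~al.(2024)]{depavia}
DePavia, A.~F., Tani, E., and Vakilian, A. (2024).
Learning-based algorithms for graph searching problems.
In \emph{Artificial Intelligence and Statistics}. arXiv:2402.17736.

\bibitem[Rivest and Schapire(1993)]{rivest}
Rivest, R.~L. and Schapire, R.~E. (1993).
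Inference of finite automata using homing sequences.
\emph{Information and Computation}, 103(2):299--347.

\bibitem[Williams and Baird(1993)]{williams}
Williams, R.~J. and Baird, L.~C. (1993).
Tight performance bounds on greedy policies based on imperfect value
functions. Technical Report NU-CCS-93-14, Northeastern University.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\addtocontents{toc}{\protect\setcounter{tocdepth}{0}}

\section{Proof details of Theorem~\ref{theo:recover}}

\subsection{Auxiliary properties of leaps}

The calls of \Leap\ made directly by \Probe\ form \emph{generation} $0$.
The calls made by generation $n$ form generation $n+1$. When $\rho>1$ we
write $b=(1-\delta)\beta$.

\begin{property}\label{prop:depth}
Each call $\Leap(v,i)$ has $i_0\le i\le B$ and $T>i$. If $T\le B$, then
$\rho>1$, $b>1$, and each integer $i'$ with $(1-\delta)T<i'\le T$ satisfies
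\[
    i'-6\rho>b\,(i-6\rho).
\]
In particular $i'>i$, and a call of generation $n\ge1$ has $i\ge b^n$.
\end{property}
\begin{proof}
Assume $i_0\le i\le B$, which holds in generation $0$. If $T=B+1$, then
$T>i$ and no further calls are made. This is always the case when $\rho=1$.

Otherwise $T=\lfloor\beta(i-2)\rfloor>\beta(i-3)$, so $i'>b(i-3)$. Since
$\delta\le1/(4\rho)$,
\[
    1-\frac1b=\frac{1/\rho-\delta}{1-\delta}\ge\frac1{2\rho}.
\]
Thus $b>1$ and $3b\le6\rho(b-1)$. It follows that
\[
    i'-6\rho>bi-3b-6\rho\ge b\,(i-6\rho).
\]
As $i-6\rho\ge i_0-6\rho\ge1$, we get $i<i'\le T\le B$. All claims now
follow by induction on the generation.
\end{proof}

\begin{property}\label{prop:probe}
A call of \Probe\ makes at most $B^{O(1)}Q(B\ln B)$ expansions.
\end{property}
\begin{proof}
The first line of \Probe\ makes $O(B)$ expansions, and generation $0$ has
at most $(\Delta+1)^{i_0}=O(1)$ calls. Each call of \Leap\ itself sweeps at
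most $\Delta B$ states, and so makes $O(B^2)$ expansions. By
Property~\ref{prop:depth} there are at most $B$ generations. It remains to
bound the size of generation $n\ge1$, for which we may assume $\rho>1$.

The interval $((1-\delta)T,T]$ contains at least $\delta T$ integers, and
the corresponding layers contain at most $B$ states in total. A call of
generation $n-1$ therefore makes at most
\[
    |L_{i'}|\le\frac{B}{\delta T}\le\frac{B}{\delta i'}
            \le\frac{B\ln B}{b^n}
\]
calls. Write $a=\ln(B\ln B)\le2\ln B$. The size of generation $n$ is at
most a constant times
\[
    \prod_{t=1}^n\frac{B\ln B}{b^t}
    \le\exp\Bigl(na-\frac{n^2}{2}\ln b\Bigr)
    \le\exp\Bigl(\frac{a^2}{2\ln b}\Bigr).
\]
We have $\ln b\ge\ln\beta-2\delta\ge1/(2\rho)$ and $\ln\beta\ge1/\rho$.
Hence $1/\ln b\le1/\ln\beta+4\rho^2\delta$, and
\[
    \frac{a^2}{2\ln b}\le\frac{a^2}{2\ln\beta}+8\rho^2\ln B.
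\]
Each generation thus has at most $B^{O(1)}Q(B\ln B)$ calls.
\end{proof}

\subsection{Proof of Property~\ref{prop:size}}
\label{app:size}

The states of $Z$ have routes of at most $B$ steps. A state swept by
$\Probe(y,\ell)$ is reached from $y$, through expanded states, within $B+1$
steps. Its sweep goes at most $B$ steps further. Each round therefore
raises the bound on the length of routes by at most $2B+1$. There are
$O(B)$ rounds, so all routes have $O(B^2)$ steps.

By Lemma~\ref{lem:slopes}, every expanded state has $\psi$ within $O(B^2)$
of $\psi(p)$. The uncorrupted ones thus occupy $O(B^2)$ buckets, and the
corrupted ones at most $\eta$ more. Including the $O(\eta)$ pits, there are
$O(B^3+B\eta)$ seeds. Moreover $|\Lambda|=O(B^2)$. So \Escape\ calls
\Probe\ at most $(B+\eta)^{O(1)}$ times, and Property~\ref{prop:probe}
completes the proof.

\section{Proof details of Theorem~\ref{theo:hide}}

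\subsection{Proof of Property~\ref{prop:numbers}}
\label{app:numbers}

By \eqref{eq:identities} and $M\le\eta$, we have $k\le\rho\ln\eta$. Also
$b_i\le\eta$ for each $i$.

\paragraph*{First item}
For $\eta\ge3$ we have $\log_2\eta\le3\ln^2\eta-1\le D-1$. Moreover
$kN\le k\eta^k\le\eta^{2k}$, and $2k\log_2\eta\le3\rho\ln^2\eta\le D$.

\paragraph*{Second item}
From $j_i\le\beta(j_{i-1}+4D)$ and $\beta/(\beta-1)=\rho$ we get
\[
    j_i\le4D(\beta+\dots+\beta^i)\le4D\rho\,\beta^i.
\]
For $i\le k$ we have $M/\beta^i\ge1$, so $b_i\le2M/\beta^i$. Hence
$b_ij_i\le8D\rho M$, and
\[
    9\rho\sum_{i=1}^kb_ij_i\le72\rho^2DkM\le72\rho^3DM\ln\eta=\eta.
\]

\paragraph*{Third item}
We have $k\ln\beta\le\ln M$ and $k>\ln M/\ln\beta-1$. Therefore
\[
    \ln N\ge k\ln M-\frac{k(k+1)}2\ln\beta
         \ge\frac{k-1}2\ln M
         \ge\frac{\ln^2M}{2\ln\beta}-\ln M,
\]
which says that $N\ge Q(M)/M$.

\end{document}
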